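\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[The cost of sampling the invariant measure of a stable SDE]
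{Sampling the invariant measure of a stable SDE takes exactly order $d^{1/3}$ drift evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the cost of sampling the invariant measure $\nu$ of
\[
\dif X_t=b(X_t)\,\dif t+A\,\dif Z_t
\]
grows with the dimension $d$. Here $Z$ is rotationally invariant and $\alpha$-stable with $1<\alpha<2$, and $b$ is Lipschitz and dissipative at large distances. We first show that a jump-adapted randomized midpoint scheme with decreasing step sizes, using $O(n)$ evaluations of $b$ on average, has error $O(\sqrt d\,n^{-3/2})$ in both the Wasserstein-1 and the total variation distance. The constant does not depend on $d$. We then prove a lower bound for all adaptive randomized algorithms. Together they show that the optimal number of evaluations is of order $d^{1/3}$ at every fixed accuracy, with no logarithmic gap.

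The lower bound holds already for $b=-\nabla V$, where $V$ is smooth and its Hessian is arbitrarily close to the identity. Thus smoothness, convexity and gradient structure do not lower the cost. For the same potentials and Brownian noise, a recent preprint gives a sampler of cost $d^{o(1)}$.
\end{abstract}

\maketitle

\section{Introduction and Main results}

Fix $\alpha\in(1,2)$. This paper concerns the stochastic differential equation (SDE)
\begin{equation}\label{e:SDE}
\dif X_t=b(X_t)\,\dif t+A\,\dif Z_t,\qquad X_0=x\in\R^d.
\end{equation}
The drift $b$ satisfies Assumption \ref{A} below, the matrix $A$ is invertible, and $Z$ is the L\'evy process with $\E e^{i\la z,Z_t\ra}=e^{-t|z|^\alpha}$. The equation has a unique invariant probability measure $\nu$. In general there is no formula for $\nu$, even when $b$ is a gradient. We ask how many values of $b$ are needed to produce one approximate sample from $\nu$.

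The following scheme turns out to be optimal. Write $Z_t=W_{S_t}$, where $W$ is a standard Brownian motion in $\R^d$ and $S$ is an independent subordinator with $\E e^{-sS_t}=e^{-t(2s)^{\alpha/2}}$.

A \emph{block} has a length $\tau\in(0,1]$ and a mesh $\tau/m$, where $m\in\mathbb N$. Its grid $0=t_0<\dots<t_N=\tau$ consists of the multiples of $\tau/m$ and the times at which $S$ jumps by more than $(\tau/m)^{2/\alpha}$. Put $\gamma_k=t_k-t_{k-1}$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1)$, and independent of $(W,S)$. Given $Y_0$, set
\begin{equation}\label{e:RM}
\begin{split}
\widehat Y_k&=Y_{k-1}+U_k\gamma_k\,b(Y_{k-1})+A(Z_{t_{k-1}+U_k\gamma_k}-Z_{t_{k-1}}),\\
Y_k&=Y_{k-1}+\gamma_k\,b(\widehat Y_k)+A(Z_{t_k}-Z_{t_{k-1}}).
\end{split}
\end{equation}
We write $Q^{\tau,m}$ for the Markov kernel taking $Y_0$ to $Y_N$. The L\'evy measure of $S$ is a multiple of $s^{-1-\alpha/2}\dif s$, so $\E N\le C_\alpha m$.

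Given $n\in\mathbb N$, put $n_*=\lceil n^{1/4}\rceil$ and
\begin{equation}\label{e:schedule}
\tau_j=1\wedge4^{-j},\qquad m_j=\Big\lceil\frac{n}{(1+|j|)^2}\Big\rceil .
\end{equation}
Starting at $x$, run the blocks $(\tau_j,m_j)$ for $j=-n_*,\dots,n_*$, each with fresh randomness. Then add an independent copy of $AZ_{\tau_{n_*+1}}$. Denote the law of the result by $\nu_n^x$. The meshes $\tau_j/m_j$ are nonincreasing in $j$ and involve no parameter of $b$. The expected number of drift evaluations is at most $C_\alpha n$.

\subsection{Motivations and related work}

Equation \eqref{e:SDE} with $b=-\nabla V$ is a standard model of stochastic gradient descent with heavy-tailed noise; see \cite{RZGS}. Chen, Deng, Schilling and Xu \cite{CDSX} bounded the bias of the Euler--Maruyama scheme for $\nu$ with a constant step. Supercritical equations are treated in \cite{CXZZ}.

Our starting point is the work of Chen, Jin, Xiao and Xu \cite{CJXX}. Following Pag\`es and Panloup \cite{PP}, they use decreasing steps $\gamma_n$. For Lipschitz drift they obtain the Wasserstein-1 rate $\gamma_n^{1/\alpha}$. If $b$ also has bounded second derivatives, they obtain every order below one. They keep track of the dimension, and their constants contain the factor $\exp(d^{4-2\alpha}2^d)$. This raises three questions. What is the true dependence on $d$? What order can be reached with a Lipschitz drift? Does more smoothness help in high dimension? The theorems below answer them.

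Much more is known for Brownian noise and strongly convex $V$ with Lipschitz gradient. At fixed accuracy and condition number, and up to logarithms, the Euler scheme needs $\sqrt d$ steps \cite{PW}. Chen, Chewi, Lu and Zhang \cite{CCLZ} obtain $d^{1/3}$ for Heun's method and $d^{1/4}$ for an underdamped midpoint method. They also prove lower bounds of order $d^{1/3}$ for particular randomized methods. Such bounds do not limit general algorithms: the preprint \cite{OAI} gives a sampler using $d^{o(1)}$ queries, and the lower bounds for general algorithms in \cite{CdDLLN,OAI} are logarithmic in $d$ at fixed condition number. The lower bound of \cite{CLW} concerns pathwise approximation. For stable noise we know of no earlier lower bound that covers all algorithms, and of no earlier scheme of order above one for Lipschitz drift.

Several of our tools are borrowed. The randomized midpoint rule comes from the numerical analysis of ordinary differential equations \cite{HM08,KW} and was brought to sampling by Shen and Lee \cite{SL}. Jump-adapted grids are classical; see \cite{KT}. Conditioning on the subordinator in order to integrate by parts follows Zhang \cite{Zh}. That Gaussian noise can hide a centred numerical error is exploited, in other ways, in \cite{SN,CCLZ}. Our lower bound ends with Bakhvalov's random-sign argument for numerical integration \cite{Ba}.

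The main new idea is the construction behind the lower bound. At the spatial scale $\sqrt d$, the noise is negligible in any fixed coordinate. It still moves the norm of $X$, because all coordinates share the clock $S$. We use this to build a nearly quadratic potential whose invariant measure lies close to a hypersurface. The position of the hypersurface is given by an integral of the drift, and any sampler has to compute that integral. For the upper bound, the key step is Lemma \ref{l:key}. It shows that the accumulated quadrature error has small correlation with every bounded function of the current state.

\subsection{Notations}

We use $|\cdot|$ and $\la\cdot,\cdot\ra$ for the Euclidean norm and product, $\|\cdot\|_{\HS}$ and $\la\cdot,\cdot\ra_{\HS}$ for their Hilbert--Schmidt versions, and $\|\cdot\|_{\op}$ for the operator norm of a matrix or a multilinear form. For a random vector or matrix, $\|\cdot\|_2$ is the $L^2$ norm of its Euclidean or Hilbert--Schmidt norm. For a vector field $\Phi$, the Jacobian matrix is $\nabla\Phi=(\partial_j\Phi_i)_{ij}$. A function is called \emph{regular} if it is smooth and its derivatives of each positive order are bounded.

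Let $\Lip(a_1,a_2)$ be the set of Borel functions with $|f(x)-f(y)|\le a_1|x-y|+a_2$ for all $x,y$. Then
\[
W_1(\mu,\mu')=\sup_{f\in\Lip(1,0)}|\mu(f)-\mu'(f)|,\qquad
\TV(\mu,\mu')=\sup_{f\in\Lip(0,1)}|\mu(f)-\mu'(f)|.
\]
Both suprema may be restricted to regular $f$. We put $D=W_1+\TV$. The semigroup of \eqref{e:SDE} is $P_t$, and
\[
\Theta(x)=\sqrt d+|b(x)|.
\]

An \emph{algorithm} chooses query points adaptively and at random, receives the value of $b$ at each of them, and returns a point of $\R^d$. Its \emph{cost} is the expected number of queries. Its other computations are unrestricted.

\subsection{Assumptions and main result}

The condition on the drift is the one used in \cite{CJXX}.

\begin{assumption}\label{A}
There are $L,\theta>0$ and $K\ge0$ such that, for all $x,y\in\R^d$,
\[
|b(x)-b(y)|\le L|x-y|,\qquad \la x-y,b(x)-b(y)\ra\le-\theta|x-y|^2+K.
\]
\end{assumption}

\begin{theorem}\label{t:upper}
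Under Assumption \ref{A}, for all $d,n\in\mathbb N$ and $x\in\R^d$,
\[
W_1(\nu_n^x,\nu)+\TV(\nu_n^x,\nu)\le C\,\frac{\sqrt d+|b(x)|}{n^{3/2}} .
\]
The constant $C$ depends only on $\alpha,L,\theta,K,\|A\|_{\op}$ and $\|A^{-1}\|_{\op}$.
\end{theorem}

For the lower bound we use a much smaller class. Fix $\iota\in(0,\frac13]$ and an integer $k_0\ge3$. Let $\cV_d$ be the set of $V\in C^\infty(\R^d)$ such that $\nabla V(0)=0$ and, everywhere on $\R^d$,
\[
\|\nabla^2V-I\|_{\op}\le\iota,\qquad \|\nabla^kV\|_{\op}\le\iota\quad(3\le k\le k_0).
\]
Write $\nu_V$ for the invariant measure of \eqref{e:SDE} with $b=-\nabla V$ and $A=I$.

\begin{theorem}\label{t:lower}
For each $p\in(0,1)$ there is $c=c(\alpha,\iota,k_0,p)>0$ with the following property. Let $1\le r\le c\sqrt d$, and consider an algorithm whose cost is at most $c(\sqrt d/r)^{2/3}$ for every $V\in\cV_d$. Then there is $V\in\cV_d$ such that every coupling of its output $Y$ with $X\sim\nu_V$ satisfies
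\[
\PP(|X-Y|\le r)\le p.
\]
In particular, its error is at least $1-p$ in $\TV$ and at least $(1-p)r$ in $W_1$. This remains true if a query returns $V$ and all its derivatives at the query point.
\end{theorem}

Now take $A=I$ and fix $L\ge1+\iota$, $\theta\in(0,1-\iota]$ and $K\ge0$. Let $\mathcal B_d$ be any class of drifts with
\[
\{-\nabla V:V\in\cV_d\}\subset\mathcal B_d\subset\{b:\text{Assumption \ref{A} holds and }|b(0)|\le\sqrt d\}.
\]
Let $\mathcal N_{\rm TV}(d,\varepsilon)$ be the infimum of the worst-case cost on $\mathcal B_d$, taken over algorithms whose error in $\TV$ is at most $\varepsilon$ for all $b\in\mathcal B_d$. Define $\mathcal N_{W}(d,\varepsilon)$ in the same way with $W_1$.

\begin{theorem}\label{t:cost}
As $d\to\infty$,
\[
\mathcal N_{\rm TV}(d,\varepsilon)\asymp d^{1/3}\ \text{ for each }\varepsilon\in(0,1),\qquad
\mathcal N_W(d,\varepsilon)\asymp d^{1/3}\ \text{ for each }\varepsilon>0.
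\]
Moreover, for some $c>0$ we have $\mathcal N_W(d,\varepsilon)\asymp(\sqrt d/\varepsilon)^{2/3}$ uniformly in $1\le\varepsilon\le c\sqrt d$.
\end{theorem}

\begin{remark}
(i) For $\alpha=2$ the measure $\nu_V$ is proportional to $e^{-V}$. According to \cite{OAI}, if $I\le\nabla^2V\le2I$ and the minimizer is known, then for each $s>0$ total variation error $1/10$ can be reached with $C_sd^s$ first-order queries. After a rescaling this covers $\cV_d$. The exponent of $d$ on $\cV_d$ is then $0$ at $\alpha=2$, whereas it is $1/3$ at every $\alpha\in(1,2)$. Our proofs do not use \cite{OAI}.

(ii) The drifts coming from $\cV_d$ satisfy the second derivative assumption of \cite{CJXX}. So that assumption does not change the order of the cost in $d$.

(iii) For $b(x)=-x$ and $A=I$, the invariant law of the Euler scheme with step $\gamma<1$ is the law of $(\gamma/(1-(1-\gamma)^\alpha))^{1/\alpha}Z_1$. Its $W_1$ bias is of order $\sqrt d\,\gamma$. Thus the order $3/2$ cannot be obtained from a better analysis of the Euler bias.
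\end{remark}

\begin{remark}
(i) Apart from two values of $b$, a step of \eqref{e:RM} needs two Gaussian vectors and two scalar increments of $S$. The large jumps of $S$ form a compound Poisson process. The rest of $S$ is a truncated subordinator, which can be simulated exactly \cite{DLQ}.

(ii) Theorem \ref{t:upper} gives the cost $O((\sqrt d/\varepsilon)^{2/3})$ for small $\varepsilon$ too. We do not claim that this is optimal as $\varepsilon\to0$ with $d$ fixed. Our constants are not uniform as $\alpha\to1$ or $\alpha\to2$.
\end{remark}

Section \ref{s:proofs} states three auxiliary results and derives the theorems from them. Section \ref{s:aux} proves the auxiliary results.

\section{Proof of Theorems \ref{t:upper}, \ref{t:lower} and \ref{t:cost}}\label{s:proofs}

In the arguments for the upper bound, $C$ and $\lambda$ are positive constants depending only on the parameters listed in Theorem \ref{t:upper}. In those for the lower bound, constants depend only on $\alpha,\iota,k_0,p$.

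\subsection{Auxiliary propositions and lemmas}

The first result bounds the error of one block. It uses only the Lipschitz property of $b$.

\begin{proposition}\label{p:block}
For all $\tau\in(0,1]$, $m\in\mathbb N$ and $x\in\R^d$,
\[
W_1(\delta_xQ^{\tau,m},\delta_xP_\tau)\le C\tau^{1+1/\alpha}m^{-3/2}\,\Theta(x).
\]
\end{proposition}

Exponential contraction in $W_1$ under Assumption \ref{A} is known \cite{Wa,Ma}. We need it with constants free of $d$, so we include a short proof.

\begin{lemma}\label{l:erg}
Under Assumption \ref{A}, for $t>0$ and probability measures $\mu,\mu'$ with finite first moments,
\begin{align}
W_1(\mu P_t,\mu'P_t)&\le Ce^{-\lambda t}W_1(\mu,\mu'),\label{e:contr}\\
D(\mu P_t,\mu'P_t)&\le C(1\wedge t)^{-1/\alpha}e^{-\lambda t}W_1(\mu,\mu').\label{e:smooth}
\end{align}
There is a unique invariant probability measure $\nu$, and
\begin{equation}\label{e:mom}
W_1(\delta_x,\nu)+\sup_{t\ge0}P_t\Theta(x)\le C\Theta(x).
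\end{equation}
Finally, if $P^0_tf(x)=\E f(x+AZ_t)$, then
\begin{equation}\label{e:last}
D(\delta_xP_t,\delta_xP_t^0)\le Ct^{1-1/\alpha}\Theta(x),\qquad 0<t\le1.
\end{equation}
\end{lemma}

The last lemma provides potentials for which one sample reveals a sum of many signs, while one query reveals a single sign. For $\omega\in\{-1,1\}^M$ put $\Sigma(\omega)=\omega_1+\dots+\omega_M$.

\begin{lemma}\label{l:hard}
Let $p\in(0,1)$. There are $c_0,c_1,C_0>0$ such that, for all integers $d,M$ with $C_0\le M\le d^{1/3}$, there is a family $(V_\omega)_{\omega\in\{-1,1\}^M}$ in $\cV_d$ with two properties.
\begin{itemize}
\item[(i)] For each $x$ there is an index $j(x)$ such that, in a neighbourhood of $x$, the function $V_\omega$ depends on $\omega$ only through $\omega_{j(x)}$.
\item[(ii)] For each $\omega$, the measure $\nu_{V_\omega}$ gives mass at least $1-p/2$ to the set
\[
\Big\{x:\ x_2\ge c_0\sqrt d,\quad \big|x_3+c_1M^{-2}\Sigma(\omega)\,x_2\big|\le C_0\big(1+\sqrt d\,M^{-2}\big)\Big\}.
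\]
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem \ref{t:upper}}

Let $\mu_j$ be the law after block $j$, with $\mu_{-n_*-1}=\delta_x$, and let $T_j=\sum_{i=-n_*}^j\tau_i$. Then
\begin{equation}\label{e:tele}
\mu_j-\delta_xP_{T_j}=\sum_{i=-n_*}^j(\mu_i-\mu_{i-1}P_{\tau_i})P_{T_j-T_i}.
\end{equation}
By Proposition \ref{p:block},
\begin{equation}\label{e:blocki}
W_1(\mu_i,\mu_{i-1}P_{\tau_i})\le C\tau_i^{1+1/\alpha}m_i^{-3/2}\mu_{i-1}(\Theta).
\end{equation}

We first bound the moments. Apply \eqref{e:tele} to the Lipschitz function $\Theta$, and use \eqref{e:contr} and \eqref{e:mom}. This gives
\[
\mu_j(\Theta)\le C\Theta(x)+C\sum_{i\le j}m_i^{-3/2}\mu_{i-1}(\Theta).
\]
Since $\sum_im_i^{-3/2}\le Cn^{-3/2}n_*^4\le C$, the discrete Gronwall inequality yields $\mu_j(\Theta)\le C\Theta(x)$ for all $j$.

Put $t=\tau_{n_*+1}$ and $T=T_{n_*}+t$, so that $\nu_n^x=\mu_{n_*}P_t^0$. For every block $i$ we have $T-T_i\ge\tau_i/4$ and $T-T_i\ge i^-:=\max(-i,0)$. Compose \eqref{e:tele}, for $j=n_*$, with $P_t$. By \eqref{e:smooth}, \eqref{e:blocki} and \eqref{e:schedule},
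\[
D(\mu_{n_*}P_t,\delta_xP_T)\le C\,\frac{\Theta(x)}{n^{3/2}}\sum_{i\in\mathbb Z}\tau_i\,e^{-\lambda i^-}(1+|i|)^3\le C\,\frac{\Theta(x)}{n^{3/2}} .
\]
Lemma \ref{l:erg} also gives
\[
D(\nu_n^x,\mu_{n_*}P_t)+D(\delta_xP_T,\nu)\le C\big(4^{-(1-1/\alpha)n_*}+e^{-\lambda n_*}\big)\Theta(x)\le C\,\frac{\Theta(x)}{n^{3/2}}.
\]
Adding the two bounds proves the theorem. \qed

\subsection{Proof of Theorem \ref{t:lower}}

Set $M=\lfloor c_2(\sqrt d/r)^{2/3}\rfloor$. We shall choose $c_2\in(0,1)$ first and $c$ afterwards; the constants $C$ below depend on neither. We have $c_2c^{-2/3}-1\le M\le d^{1/3}$, so Lemma \ref{l:hard} applies when $c$ is small.

Suppose the conclusion fails. Then for every $\omega$ the output $Y$ can be coupled with $X\sim\nu_{V_\omega}$ so that $\PP(|X-Y|\le r)>p$. By Lemma \ref{l:hard}(ii), and provided $c\le c_0/2$, the coordinates of $Y$ satisfy
\[
Y_2\ge\tfrac12c_0\sqrt d,\qquad |Y_3+c_1M^{-2}\Sigma(\omega)Y_2|\le C(r+\sqrt d\,M^{-2})
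\]
with probability at least $p/2$. Define $\widehat\Sigma=-M^2Y_3/(c_1Y_2)$, with $\widehat\Sigma=0$ if $Y_2=0$. Since $M^2r/\sqrt d\le c_2^{3/2}\sqrt M$, we obtain for every $\omega$
\begin{equation}\label{e:estimate}
\PP\big(|\widehat\Sigma-\Sigma(\omega)|\le C(1+c_2^{3/2}\sqrt M)\big)\ge p/2.
\end{equation}

Now draw $\omega$ uniformly at random. By Lemma \ref{l:hard}(i), we may answer a query at $x$ by revealing $\omega_{j(x)}$. Condition on the internal randomness of the algorithm and on all the answers it receives. Then $\widehat\Sigma$ is fixed, and the unrevealed signs are still independent and uniform. If at most $M/2$ queries were made, the sum of these signs has no atom larger than $CM^{-1/2}$. By Markov's inequality, more than $M/2$ queries are made with probability at most $2c(\sqrt d/r)^{2/3}/M\le4c/c_2$. Hence the average over $\omega$ of the probability in \eqref{e:estimate} is at most
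\[
4c/c_2+CM^{-1/2}+Cc_2^{3/2}.
\]
This is less than $p/2$ if we take $c_2$ small and then $c$ small, which contradicts \eqref{e:estimate}. The statements about $\TV$ and $W_1$ follow from their descriptions by couplings. \qed

\subsection{Proof of Theorem \ref{t:cost}}

For the upper bounds, use Theorem \ref{t:upper} with $x=0$ and $n=\lceil(2C\sqrt d/\varepsilon)^{2/3}\rceil$. For the lower bound in total variation, use Theorem \ref{t:lower} with $r=1$ and $p=(1-\varepsilon)/2$. For $W_1$, use it with $p=1/2$ and $r=1\vee3\varepsilon$. \qed

\section{Proof of the auxiliary results in Section \ref{s:proofs}}\label{s:aux}

\subsection{Proof of Proposition \ref{p:block}}\label{ss:block}

\subsubsection*{Scaling and conditioning}
The process $\tau^{-1/\alpha}A^{-1}X_{\tau t}$ solves \eqref{e:SDE} with $A=I$ and with drift $y\mapsto\tau^{1-1/\alpha}A^{-1}b(\tau^{1/\alpha}Ay)$. This drift has Lipschitz constant at most $C\tau$. The scheme and its grid transform in the same way. It is therefore enough to treat the case where $\tau=1$, $A=I$ and $b$ is $\ell$-Lipschitz with $\ell\le C$, and to prove
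\begin{equation}\label{e:goal0}
W_1(\delta_xQ^{1,m},\delta_xP_1)\le C\ell h^{3/2}\Theta(x),\qquad h=1/m.
\end{equation}
Mollifying $b$ does not increase $\ell$ and approximates $b$ uniformly. So we may assume that $b$ is regular.

Put $\delta=h^{2/\alpha}$, and call the intervals $((j-1)h,jh]$, $1\le j\le m$, cells. Let $\Lambda\ge1$ be the smallest number such that, in every cell, the increment of $S$ is at least $\delta/\Lambda$ and the jumps of $S$ of size at most $\delta$ sum to at most $\Lambda\delta$. An interval $[s,t]\subset[0,1]$ with $t-s\ge2h$ contains at least $(t-s)/(3h)$ cells. Hence
\begin{equation}\label{e:clock}
S_{t_k-}-S_{t_{k-1}}\le\Lambda\delta,\qquad\quad
S_t-S_s\ge\frac{\delta(t-s)}{3\Lambda h}\quad\text{if }t-s\ge2h.
\end{equation}
By scaling, $\Lambda$ is the maximum of $1$ and of $2m$ variables. Each is distributed either as $1/S_1$ or as the sum of the jumps of size at most $1$ of $S$ on $[0,1]$. Both laws have moments of all orders. Thus $\E\Lambda^q\le C_qm$, and so $\E\Lambda^{3/2}\le C_qm^{3/(2q)}$, for every $q\ge2$. Define
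\[
\beta=|b(x)|+\sqrt{dS_1},\qquad \cE=\ell\Lambda^{3/2}h\sqrt{\delta d}.
\]
Since $\alpha>1$, we have $\E\beta\le C\Theta(x)$. Since $\alpha<2$, a large $q$ gives $\E\cE\cdot\log(2m)\le C\ell h^{3/2}\sqrt d$. So \eqref{e:goal0} follows if we show, conditionally on $S$, that
\begin{equation}\label{e:goal}
|\E f(Y_N)-\E f(X_1)|\le C\big(\ell h^{3/2}\beta+\cE\log(2m)\big)
\end{equation}
for every regular $f\in\Lip(1,0)$. \emph{For the rest of this subsection the path of $S$ is fixed}, and so is the grid.

\subsubsection*{An interpolation}
Let $\sigma_k=S_{t_k}-S_{t_{k-1}}>0$, and let $W^k_s=W_{S_{t_{k-1}}+s}-W_{S_{t_{k-1}}}$ for $0\le s\le\sigma_k$. Write $\cF_k=\sigma(W^1,\dots,W^k)$, and write $\E_U$ for the expectation with $U=(U_1,\dots,U_N)$ held fixed. For $u\in[0,1)$ set
\[
s_k(u)=(1-h^2)(S_{t_{k-1}+u\gamma_k}-S_{t_{k-1}}),\qquad
F_k(y,u)=b\big(y+u\gamma_kb(y)+W^k_{s_k(u)}\big).
\]
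Then $s_k(u)\le\Lambda\delta$ and $s_k(u)\le(1-h^2)\sigma_k$. The factor $1-h^2$ keeps the last piece of $W^k$ out of the drift; we use that piece in Lemma \ref{l:ibp}. For $\rho\in[0,1]$ define $Y^\rho_0=x$ and
\[
Y_k^\rho=Y^\rho_{k-1}+\gamma_k\int F_k(Y^\rho_{k-1},u)\,\pi_k(\dif u)+W^k_{\sigma_k},\qquad
\pi_k=(1-\rho)\,\mathrm{Leb}_{[0,1)}+\rho\,\delta_{U_k}.
\]
Gronwall's inequality bounds $|b(Y_k^\rho)|$ and $|b(X_t)|$ by $C(|b(x)|+\sup_{s\le S_1}|W_s|)$. By Doob's inequality,
\begin{equation}\label{e:bmom}
\|b(Y^\rho_k)\|_2+\|b(X_t)\|_2\le C\beta,\qquad k\le N,\ t\le1.
\end{equation}

We compare $Y^1$ with the scheme $Y$, and $Y^0$ with $X$. The factor $1-h^2$ changes the argument of $b$ by at most $h\sqrt{\Lambda\delta d}$ in mean. Also, for $t\in[t_{k-1},t_k)$,
\[
\E\big|X_t-X_{t_{k-1}}-(t-t_{k-1})b(X_{t_{k-1}})-(Z_t-Z_{t_{k-1}})\big|\le Ch\big(h\beta+\sqrt{\Lambda\delta d}\big).
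\]
Therefore $(Y_k)$ satisfies the recursion with $\rho=1$, and $(X_{t_k})$ the recursion with $\rho=0$, up to a defect of mean norm at most $C\gamma_k(\ell h^2\beta+\cE)$ in step $k$. The $k$-th step is a $(1+C\gamma_k)$-Lipschitz map. Hence
\begin{equation}\label{e:ends}
\E|Y_N^1-Y_N|+\E|Y_N^0-X_1|\le C(\ell h^2\beta+\cE).
\end{equation}

It remains to bound $\partial_\rho\E f(Y_N^\rho)$. Fix $\rho$ and write $y_k=Y_k^\rho$. Put
\[
B_k=\int\nabla_yF_k(y_{k-1},u)\,\pi_k(\dif u),\qquad
J_{l,i}=(I+\gamma_iB_i)\cdots(I+\gamma_{l+1}B_{l+1}),\quad J_{i,i}=I.
\]
Thus $J_{l,i}$ is the Jacobian of $y_i$ with respect to $y_l$. All these matrices have operator norm at most $C$, and
\begin{equation}\label{e:J}
J_{l,i}=I+\sum_{k=l+1}^i\gamma_kJ_{k,i}B_k.
\end{equation}

For a random vector- or matrix-valued function $a_k(u)$, write
\[
[a_k]=\gamma_k\Big(a_k(U_k)-\int_0^1a_k(u)\,\dif u\Big).
\]
Call $a_k$ \emph{predictable} if it is a function of $u$, $W$ and $U_1,\dots,U_{k-1}$ only. In that case the $[a_k]$ are martingale differences. So for any fixed set $\mathcal I$ of indices,
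\begin{equation}\label{e:orth}
\Big\|\sum_{k\in\mathcal I}[a_k]\Big\|_2^2\le\sum_{k\in\mathcal I}\gamma_k^2\sup_u\|a_k(u)\|_2^2 .
\end{equation}

Let $\xi_k=[F_k(y_{k-1},\cdot)]$ and $\Xi_j=\xi_1+\dots+\xi_j$, with $\Xi_0=0$. Differentiating the recursion and using \eqref{e:J}, we get
\begin{equation}\label{e:deriv}
\partial_\rho Y_N^\rho=\sum_{k=1}^NJ_{k,N}\xi_k=\Xi_N+\sum_{i=1}^N\gamma_iJ_{i,N}B_i\,\Xi_{i-1}.
\end{equation}

\subsubsection*{Integration by parts}
We use a form of Bessel's inequality. If $\zeta$ and $\Phi$ are random vectors and $\E\la\zeta,e\ra^2\le a^2|e|^2$ for all $e\in\R^d$, then
\begin{equation}\label{e:Bessel}
\|\E[\Phi\zeta^{\top}]\|_{\HS}^2=\sum_i|\E[\Phi_i\zeta]|^2\le a^2\,\E|\Phi|^2.
\end{equation}
For the heat semigroup $H_r\Phi(y)=\E\Phi(y+W_r)$, it gives $\|\nabla H_r\Phi\|_{\HS}\le r^{-1/2}\sup|\Phi|$.

\begin{lemma}\label{l:ibp}
For $0\le l<i\le N$ there is a random vector $\zeta_{l,i}$, which is a function of $(W^k,U_k)_{k\le i}$, such that for all bounded regular vector fields $\Phi$ and all $e\in\R^d$,
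\begin{equation}\label{e:Bismut}
\E_U[\nabla\Phi(y_i)J_{l,i}\,|\,\cF_l]=\E_U[\Phi(y_i)\zeta_{l,i}^\top\,|\,\cF_l],\qquad
\E_U[\la\zeta_{l,i},e\ra^2\,|\,\cF_l]\le\frac{C|e|^2}{S_{t_i}-S_{t_l}}.
\end{equation}
If $t_i\ge2h$, there is a random vector $\mathfrak s_i$, also a function of $(W^k,U_k)_{k\le i}$, such that for all such $\Phi$,
\begin{equation}\label{e:score}
\big|\E_U\dv\Phi(y_i)-\E_U\la\Phi(y_i),\mathfrak s_i\ra\big|\le Ch\sqrt d\,\sup\|\nabla\Phi\|_{\HS},\qquad
\|\mathfrak s_i\|_2^2\le\frac{Cd\Lambda h}{\delta t_i}.
\end{equation}
\end{lemma}

\begin{proof}
Given $U$ and $\cF_{k-1}$, the Malliavin derivative of $y_k$ with respect to $W^k$ is
\begin{equation}\label{e:Mall}
\mathcal D_ry_k=I+\gamma_k\int\mathbf 1_{\{r\le s_k(u)\}}\nabla b\big(y_{k-1}+u\gamma_kb(y_{k-1})+W^k_{s_k(u)}\big)\,\pi_k(\dif u).
\end{equation}
Write its average over $r\in[0,\sigma_k]$ as $I+\gamma_kB'_k$, so that $\|B_k'\|_{\op}\le\ell$. Let $\Delta_k=W^k_{\sigma_k}-W^k_{(1-h^2)\sigma_k}$. This increment is independent of $(B_k,B_k')$ and enters $y_k$ additively. Gaussian integration by parts gives
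\begin{align*}
\E_U[\Phi(y_k)(W^k_{\sigma_k})^\top\,|\,\cF_{k-1}]&=\sigma_k\E_U[\nabla\Phi(y_k)(I+\gamma_kB_k')\,|\,\cF_{k-1}],\\
\E_U[\Phi(y_k)\Delta_k^\top(B_k-B_k')\,|\,\cF_{k-1}]&=h^2\sigma_k\E_U[\nabla\Phi(y_k)(B_k-B_k')\,|\,\cF_{k-1}].
\end{align*}
Hence $\zeta_k=W^k_{\sigma_k}+\gamma_kh^{-2}(B_k-B_k')^\top\Delta_k$ satisfies
\begin{equation}\label{e:onestep}
\sigma_k\E_U[\nabla\Phi(y_k)J_{k-1,k}\,|\,\cF_{k-1}]=\E_U[\Phi(y_k)\zeta_k^\top\,|\,\cF_{k-1}].
\end{equation}
Given $U$ and $\cF_{k-1}$, the variable $\la\zeta_k,e\ra$ is centred. Its variance is at most $C\sigma_k|e|^2$, because $\gamma_k\le h$.

Apply \eqref{e:onestep} to the field $y\mapsto\E_U[\Phi(y_i)\,|\,y_k=y]$, whose Jacobian at $y_k$ is $\E_U[\nabla\Phi(y_i)J_{k,i}\,|\,\cF_k]$. Multiply on the right by $J_{l,k-1}$, condition on $\cF_l$, and sum over $l<k\le i$. This gives the identity in \eqref{e:Bismut} with
\[
\zeta_{l,i}=\frac1{S_{t_i}-S_{t_l}}\sum_{k=l+1}^iJ_{l,k-1}^\top\zeta_k.
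\]
The summands are martingale differences, which gives the variance bound.

By \eqref{e:J},
\[
\dv\Phi(y_i)=\operatorname{tr}\big(\nabla\Phi(y_i)J_{0,i}\big)-\sum_{l=1}^i\gamma_l\operatorname{tr}\big(\nabla\Phi(y_i)J_{l,i}B_l\big).
\]
The indices with $t_i-t_l<2h$ have $\sum\gamma_l\le3h$. They contribute at most $Ch\sqrt d\sup\|\nabla\Phi\|_{\HS}$. To the other terms we apply \eqref{e:Bismut}, noting that $B_l$ is $\cF_l$-measurable for fixed $U$. This gives the first part of \eqref{e:score} with
\[
\mathfrak s_i=\zeta_{0,i}-\sum_{l\ge1:\ t_i-t_l\ge2h}\gamma_lB_l^\top\zeta_{l,i}.
\]
By \eqref{e:clock} and \eqref{e:Bismut}, $\|\zeta_{l,i}\|_2^2\le Cd\Lambda h/(\delta(t_i-t_l))$ whenever $t_i-t_l\ge2h$. The sum of $\gamma_l(t_i-t_l)^{-1/2}$ over these $l$ is at most $C$. The bound on $\mathfrak s_i$ follows.
\end{proof}

\subsubsection*{The accumulated error seen from the current state}
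In the next lemma the test field may depend on all of $U$. So the fact that $\xi_k$ is centred in $U_k$ cannot be used directly. We first integrate by parts with $U$ fixed, which makes each term smaller. Only then do we use \eqref{e:orth}.

\begin{lemma}\label{l:key}
Let $j\le N$, and let $v$ be a regular vector field, depending measurably on $U$, with $|v|\le1$. Then
\[
|\E\la v(y_j),\Xi_j\ra|\le C\big(\ell h^{3/2}\beta+\cE\log(2m)\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the terms that are small in norm.}
Put
\[
\Upsilon_k(s)=b(y_{k-1}+W^k_s)-b(y_{k-1}).
\]
The function $u\mapsto F_k(y_{k-1},u)-b(y_{k-1})-\Upsilon_k(s_k(u))$ is predictable and bounded by $\ell h|b(y_{k-1})|$. By \eqref{e:orth}, \eqref{e:bmom} and $\sum\gamma_k^2\le h$,
\[
\Big\|\Xi_j-\sum_{k\le j}[\Upsilon_k\circ s_k]\Big\|_2\le C\ell h^{3/2}\beta .
\]
Let $\mathcal K$ be the set of $k\le j$ with $t_{k-1}\ge2h$ and $t_j-t_k\ge2h$. The other indices $k\le j$ have $\sum\gamma_k\le6h$. Since $\E|[\Upsilon_k\circ s_k]|\le\gamma_k\ell\sqrt{\Lambda\delta d}$, they contribute at most $6\cE$. It remains to prove
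\begin{equation}\label{e:remain}
\Big|\sum_{k\in\mathcal K}\E\la v(y_j),[\Upsilon_k\circ s_k]\ra\Big|\le C\cE\log(2m).
\end{equation}

Let $v_k(y)=\E_U[v(y_j)\,|\,y_k=y]$ and $q_k=\nabla v_k(y_k)$. Then $|v_k|\le1$ and
\begin{equation}\label{e:q}
q_k=\E_U[q_lJ_{k,l}\,|\,\cF_k],\qquad k\le l\le j.
\end{equation}
Apply \eqref{e:Bismut} to the chain restarted at $y_k=y$, and use \eqref{e:Bessel} and \eqref{e:clock}. We get
\begin{equation}\label{e:qbound}
\sup_y\|\nabla v_k(y)\|_{\HS}\le C\Big(\frac{\Lambda h}{\delta(t_j-t_k)}\Big)^{1/2}\le C\sqrt{\Lambda/\delta}
\qquad\text{if }t_j-t_k\ge2h.
\end{equation}

\emph{Step 2: a representation for fixed $U$.}
Let $k\in\mathcal K$ and $0\le s\le\sigma_k\wedge\Lambda\delta$. We claim that
\begin{equation}\label{e:rep}
\E_U\la v(y_j),\Upsilon_k(s)\ra=\E_U\la v(y_j),w_k(s)\ra+\E_U\la q_k,\Gamma_k(s)\ra_{\HS}+O(\cE),
\end{equation}
uniformly in $U$ and $s$. Here the vector $w_k(s)$ and the matrix $\Gamma_k(s)$ are functions of $s$, $W^1,\dots,W^k$ and $U_1,\dots,U_{k-1}$, and
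\begin{equation}\label{e:sizes}
\|w_k(s)\|_2\le\frac{C\cE}{\sqrt{ht_{k-1}}},\qquad \|\Gamma_k(s)\|_{\HS}\le2\ell\Lambda\delta\sqrt d.
\end{equation}

By It\^o's formula,
\[
\Upsilon_k(s)=\int_0^s\nabla H_{s-r}b(y_{k-1}+W_r^k)\,\dif W^k_r+(H_sb-b)(y_{k-1}).
\]
In the pairing with the stochastic integral we may replace $v(y_j)$ by $v_k(y_k)$. By the duality between $\mathcal D$ and the It\^o integral, this pairing equals
\[
\int_0^s\E_U\big\la q_k\mathcal D_ry_k,\nabla H_{s-r}b(y_{k-1}+W^k_r)\big\ra_{\HS}\,\dif r.
\]
By \eqref{e:Mall} and \eqref{e:qbound}, replacing $\mathcal D_ry_k$ by $I$ changes it by at most $Ch\sqrt{\Lambda/\delta}\,s\ell\sqrt d\le C\cE$. So it equals $\E_U\la q_k,\Gamma'\ra_{\HS}+O(\cE)$, where
\[
\Gamma'=\int_0^s\nabla H_{s-r}b(y_{k-1}+W^k_r)\,\dif r,\qquad\|\Gamma'\|_{\op}\le\ell s .
\]

In the pairing with $(H_sb-b)(y_{k-1})$ we may replace $v(y_j)$ by $v_{k-1}(y_{k-1})$. Put
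\[
\Gamma''(y)=\frac12\int_0^s\nabla H_rb(y)\,\dif r,\qquad \Phi=(\Gamma'')^\top v_{k-1}.
\]
Then $\|\Gamma''\|_{\op}\le\ell s/2$. By the heat equation, $H_sb-b$ is the row-wise divergence of $\Gamma''$. Hence
\begin{equation}\label{e:divform}
\la v_{k-1},H_sb-b\ra=\dv\Phi-\la\nabla v_{k-1},\Gamma''\ra_{\HS}.
\end{equation}
For a constant vector $e$ with $|e|\le1$ we have $(\Gamma'')^\top e=\frac12\int_0^sH_r((\nabla b)^\top e)\,\dif r$. The Jacobian of this field has Hilbert--Schmidt norm at most $\frac12\int_0^s\ell r^{-1/2}\dif r=\ell\sqrt s$. The product rule and \eqref{e:qbound} now give
\[
\sup\|\nabla\Phi\|_{\HS}\le\ell\sqrt s+C\ell s\sqrt{\Lambda/\delta}\le C\ell\Lambda^{3/2}\sqrt\delta .
\]
So, by \eqref{e:score},
\[
\E_U\dv\Phi(y_{k-1})=\E_U\la v_{k-1}(y_{k-1}),w_k(s)\ra+O(\cE),\qquad w_k(s):=\Gamma''(y_{k-1})\,\mathfrak s_{k-1}.
\]
For fixed $U$ the vector $w_k(s)$ is $\cF_{k-1}$-measurable, so we may put $v(y_j)$ back in place of $v_{k-1}(y_{k-1})$. For the last term of \eqref{e:divform}, equations \eqref{e:q} and \eqref{e:qbound} and the bound $\|J_{k-1,k}-I\|_{\op}\le Ch$ give
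\[
\E_U\la q_{k-1},\Gamma''(y_{k-1})\ra_{\HS}=\E_U\la q_k,\Gamma''(y_{k-1})\ra_{\HS}+O(\cE).
\]
This proves \eqref{e:rep} with $\Gamma_k(s)=\Gamma'-\Gamma''(y_{k-1})$. The bounds \eqref{e:sizes} follow from $s\le\Lambda\delta$ and \eqref{e:score}.

\emph{Step 3: summation.}
Use \eqref{e:rep} at $s=s_k(U_k)$ and at $s=s_k(u)$, and then average over $U$. This gives
\[
\E\la v(y_j),[\Upsilon_k\circ s_k]\ra=\E\la v(y_j),[w_k\circ s_k]\ra+\E\la q_k,[\Gamma_k\circ s_k]\ra_{\HS}+O(\gamma_k\cE).
\]
The remainders sum to $O(\cE)$. Both $w_k\circ s_k$ and $\Gamma_k\circ s_k$ are predictable. By \eqref{e:orth} and \eqref{e:sizes},
\[
\Big\|\sum_{k\in\mathcal K}[w_k\circ s_k]\Big\|_2^2\le C\cE^2\sum_{k\in\mathcal K}\frac{\gamma_k}{t_{k-1}}\le C\cE^2\log(2m).
\]

For the matrix terms, write $G_k=[\Gamma_k\circ s_k]$. Split $\mathcal K$ into the at most $\log_2m$ groups
\[
\mathcal K_r=\{k\in\mathcal K:\ 2^rh\le t_j-t_k<2^{r+1}h\},\qquad r=1,2,\dots
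\]
Take a nonempty group and let $l$ be its largest index. For fixed $U$ the matrix $G_k$ is $\cF_k$-measurable. By \eqref{e:q} and \eqref{e:J},
\[
\sum_{k\in\mathcal K_r}\E\la q_k,G_k\ra_{\HS}
=\E\Big\la q_l,\sum_{k\in\mathcal K_r}G_k\Big\ra_{\HS}
+\sum_{i\le l}\gamma_i\,\E\Big\la q_lJ_{i,l}B_i,\sum_{k\in\mathcal K_r,\,k<i}G_k\Big\ra_{\HS}.
\]
We have $\sum_{k\in\mathcal K_r}\gamma_k^2\le2^{r+1}h^2$. By \eqref{e:orth} and \eqref{e:sizes}, each sum of the $G_k$ on the right has $L^2$ norm at most $C2^{r/2}h\ell\Lambda\delta\sqrt d$. By \eqref{e:qbound}, $\|q_l\|_{\HS}\le C2^{-r/2}\sqrt{\Lambda/\delta}$. So each group contributes at most $C\cE$, and \eqref{e:remain} follows.
\end{proof}

\subsubsection*{End of the proof}
For fixed $U$, the vector $B_i^\top J_{i,N}^\top\nabla f(y_N)$ is a function of $y_{i-1}$ and $W^i,\dots,W^N$. Its conditional expectation given $\cF_{i-1}$ is therefore $v^{(i)}(y_{i-1})$, where $v^{(i)}$ is a regular field that depends on $U$ and satisfies $|v^{(i)}|\le C$. By \eqref{e:deriv},
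\[
\partial_\rho\E f(Y_N^\rho)=\E\la\nabla f(y_N),\Xi_N\ra+\sum_{i=1}^N\gamma_i\,\E\la v^{(i)}(y_{i-1}),\Xi_{i-1}\ra.
\]
Apply Lemma \ref{l:key} to each term and integrate over $\rho\in[0,1]$. Together with \eqref{e:ends}, this gives \eqref{e:goal}. \qed

\subsection{Proof of Lemma \ref{l:erg}}

\emph{Smoothing.}
In the setting of Section \ref{ss:block}, take $\rho=0$, $l=0$ and $i=N$ in \eqref{e:Bismut}. It follows that, for regular $f:\R^d\to[0,1]$, the function $x\mapsto\E[f(Y_N^0)\,|\,S]$ is $CS_1^{-1/2}$-Lipschitz. Average over $S$, let $m\to\infty$ using \eqref{e:ends}, and undo the mollification and the scaling. For every $L$-Lipschitz drift we obtain
\begin{equation}\label{e:TV}
\TV(\delta_xP_t,\delta_yP_t)\le\E\big[1\wedge Ct^{-1/\alpha}S_1^{-1/2}|x-y|\big],\qquad0<t\le1.
\end{equation}
Any $f\in\Lip(a_1,a_2)$ splits as $f=f_1+f_2$, where $f_1(x)=\inf_y(f(y)+a_1|x-y|)$ is $a_1$-Lipschitz and $0\le f_2\le a_2$. Using Gronwall's inequality for $f_1$ and \eqref{e:TV} for $f_2$, we get
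\begin{equation}\label{e:short}
P_tf\in\Lip\big(e^La_1+Ct^{-1/\alpha}a_2,\,0\big),\qquad0<t\le1.
\end{equation}

\emph{Contraction.}
We argue in the manner of Hairer and Mattingly \cite{HM11}. Two solutions driven by the same noise satisfy $|X^x_1-X^y_1|\le e^{-\theta}|x-y|+R_0$, where $R_0=\sqrt{K/\theta}$. Choose $R_2>R_1>R_0/(1-e^{-\theta})$. Since $S_1$ is unbounded, \eqref{e:TV} gives $p_0\in(0,1)$, independent of $d$, such that $\TV(\delta_xP_1,\delta_yP_1)\le1-p_0$ whenever $|x-y|\le R_2$. So for all $x,y$,
\[
\TV(\delta_xP_1,\delta_yP_1)\le1-p_0+p_0|x-y|/R_2.
\]
With the splitting above, $P_1$ maps $\Lip(a_1,a_2)$ into $\Lip(a_1',a_2')$, where
\[
a_1'=e^{-\theta}a_1+p_0a_2/R_2,\qquad a_2'=R_0a_1+(1-p_0)a_2.
\]
By the choice of $R_1$ and $R_2$, there is $\lambda>0$ with $R_1a_1'+a_2'\le e^{-\lambda}(R_1a_1+a_2)$. For $t\ge1$ write $P_t=P_{t-\lfloor t\rfloor}P_1P_{\lfloor t\rfloor-1}$. Iterating the last inequality and then using \eqref{e:short} twice, we see that $P_t$ maps $\Lip(1,1)$ into $\Lip(Ce^{-\lambda t},0)$. This and \eqref{e:short} prove \eqref{e:contr} and \eqref{e:smooth}.

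\emph{Moments.}
Let $O_t=\int_0^te^{-(t-s)}A\,\dif Z_s$. It has the law of $c_tAZ_1$ with $0\le c_t\le1$, so $\E|O_t|\le C\sqrt d$. The process $z_t=X_t-x-O_t$ solves $\dot z_t=b(x+z_t+O_t)+O_t$. By Assumption \ref{A},
\[
\frac{\dif}{\dif t}\sqrt{1+|z_t|^2}\le-\theta\sqrt{1+|z_t|^2}+\theta+K+|b(x)|+(L+1)|O_t|.
\]
Hence $\sup_t\E|X_t-x|\le C\Theta(x)$. By \eqref{e:contr}, the family $\delta_xP_t$ is Cauchy in $W_1$ as $t\to\infty$, and its limit $\nu$ does not depend on $x$. So $\nu$ is the unique invariant probability measure, and \eqref{e:mom} follows.

\emph{The last step.}
For regular $f\in\Lip(1,1)$, Duhamel's formula gives
\[
P_tf(x)-P^0_tf(x)=\int_0^t\E\la b(X_s),\nabla P^0_{t-s}f(X_s)\ra\,\dif s.
\]
By \eqref{e:short} for the zero drift, $|\nabla P^0_{t-s}f|\le C(t-s)^{-1/\alpha}$. Now \eqref{e:last} follows from \eqref{e:mom}. \qed

\subsection{Proof of Lemma \ref{l:hard}}

Write $u=x/\sqrt d=(u_1,u_2,u_3,\bar u)$ with $\bar u\in\R^{d-3}$. The construction is meant to work as follows. A large jump of $S$ makes $|\bar u|$ large. This pushes $u_1$ across an interval that carries the signs $\omega_j$. Beyond that interval, $u_2$ is pushed away from zero. As $u_1$ returns, the ratio $u_3/u_2$ adds up the signs. Afterwards $u_2$ and $u_3$ decay at the same rate, so the ratio keeps the sum.

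\emph{Step 1: the potentials.}
Fix three regular functions on $\R$:
\begin{itemize}
\item $\chi$, with $\chi(t)=t$ on $[-1,1]$, $|\chi|\le2$ and $0\le\chi'\le1$;
\item $\phi$, nondecreasing, with $\phi=0$ on $(-\infty,1]$ and $\phi=1$ on $[2,\infty)$;
\item $g_0\not\equiv0$, with values in $[0,1]$ and compact support in $(0,1)$.
\end{itemize}
Let $a\in(0,\frac12)$ and $R\ge1$, and put $\eta=a/(16M)$. Define
\[
g(t)=a\eta\sum_{j=1}^M\omega_j\,g_0\Big(\frac{t-a/16}{\eta}-j+1\Big),\qquad G(t)=-\int_t^\infty g(s)\,\dif s.
\]
The function $g$ is supported in $(a/16,a/8)$, and $|g|,|G|\le a\eta$. Moreover, with $c_1=a^3\int g_0/256$,
\begin{equation}\label{e:G}
G=0\ \text{ on }[a/8,\infty),\qquad G=-c_1M^{-2}\Sigma(\omega)\ \text{ on }(-\infty,a/16].
\end{equation}
Put $\kappa(u)=a\phi(|\bar u|/R)-u_1$, and note that $|\kappa(u)|\le a$ when $g(u_1)\ne0$. Let $\psi=\psi_0+\psi_1$, where
\begin{align*}
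\psi_0(u)&=a\,\phi(|\bar u|/R)\,\chi(u_1)+a^3\phi(8u_1/a)\,\chi(u_2),\\
\psi_1(u)&=\eta\,\chi(u_3/\eta)\,\chi(u_2)\,g(u_1)\,\kappa(u).
\end{align*}
Finally, set
\[
V_\omega(x)=\tfrac12|x|^2-d\,\psi(x/\sqrt d).
\]
The bumps in $g$ have disjoint compact supports, which proves (i). The function $\psi$ vanishes near the origin, so $\nabla V_\omega(0)=0$.

On $\{|\bar u|\ge1\}$ the derivatives of $|\bar u|$ have operator norms bounded independently of $d$. The product rule therefore gives
\[
|\nabla\psi_0|\le Ca,\qquad|\nabla\psi_1|\le Ca\eta,\qquad\|\nabla^k\psi\|_{\op}\le C_ka\eta^{2-k}\quad(k\ge2),
\]
with constants independent of $a,R,M,d$ and $\omega$. Directly from the definitions,
\begin{equation}\label{e:d23}
|\partial_2\psi_1|\le\eta^2,\qquad|\partial_3\psi|\le\eta,\qquad
\partial_2\psi_0=a^3\phi(8u_1/a)\chi'(u_2)\ge0.
\end{equation}
Also $\partial_1\psi=a\phi(|\bar u|/R)\chi'(u_1)+O(a^2)$. We fix $a$, depending only on $\iota$, so small that
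\begin{equation}\label{e:d1}
|\nabla\psi|\le\tfrac12,\qquad\|\nabla^2\psi\|_{\op}\le\iota,\qquad
\big|\partial_1\psi-a\phi(|\bar u|/R)\chi'(u_1)\big|\le\frac a{32}.
\end{equation}
For $k\ge3$ we have $\|\nabla^kV_\omega\|_{\op}\le C_k(\eta\sqrt d)^{2-k}$, and $\eta\sqrt d\ge ad^{1/6}/16$. Since $d\ge C_0^3$, it follows that $V_\omega\in\cV_d$ when $C_0$ is large.

\emph{Step 2: the stationary process stays near a hypersurface.}
Extend $S$ and $Z$ to all real times. The drift $-\nabla V_\omega$ is strictly contractive, so there is a stationary solution $(X_t)_{t\in\R}$. The process $u(t)=X_t/\sqrt d$ equals $o(t)+z(t)$, where
\[
o(t)=\frac1{\sqrt d}\int_{-\infty}^te^{-(t-s)}\,\dif Z_s,\qquad
z(t)=\int_{-\infty}^te^{-(t-s)}\nabla\psi(u(s))\,\dif s.
\]
Let $\epsilon(t)=|(o_1,o_2,o_3)(t)|$. By \eqref{e:d23}, \eqref{e:d1} and $\alpha>1$,
\begin{equation}\label{e:oz}
|z(t)|\le\tfrac12,\qquad|z_3(t)|\le\eta,\qquad\E|o(t)|\le C,\qquad\E\epsilon(t)\le Cd^{-1/2}.
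\end{equation}
Put $\tilde u=(z_1,z_2,z_3,\bar u)$. Then $|u-\tilde u|=\epsilon$, so
\[
\dot z_i=-z_i+\partial_i\psi(\tilde u)+O(\epsilon),\qquad i=1,2,3.
\]
By \eqref{e:oz} and the supports of $g$ and $G$, we have three exact identities:
\begin{gather*}
\partial_3\psi(\tilde u)=z_2\,g(z_1)\kappa(\tilde u),\qquad G(z_1)\,\partial_2\psi_0(\tilde u)=0,\\
g(z_1)\big(-z_1+\partial_1\psi_0(\tilde u)\big)=g(z_1)\kappa(\tilde u).
\end{gather*}
The products of $g$ or $G$ with $\nabla\psi_1$ are $O(\eta^2)$. Hence the bounded process $w=z_3-z_2G(z_1)$ satisfies
\begin{align*}
\dot w&=\dot z_3-G(z_1)\dot z_2-z_2\,g(z_1)\dot z_1\\
&=\big(-z_3+z_2g(z_1)\kappa(\tilde u)\big)+z_2G(z_1)-z_2g(z_1)\kappa(\tilde u)+O(\eta^2+\epsilon)\\
&=-w+O(\eta^2+\epsilon).
\end{align*}
Integrating from $-\infty$ gives $\E|w(0)|\le C(M^{-2}+d^{-1/2})$. By Markov's inequality, outside an event of probability $p/8$,
\begin{equation}\label{e:E1}
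|w(0)|+\epsilon(0)\le C(M^{-2}+d^{-1/2}).
\end{equation}

\emph{Step 3: $z_1$ is usually small.}
By \eqref{e:d1},
\[
z_1(0)\le\frac a{32}+a\int_{-\infty}^0e^s\,\mathbf 1_{\{|\bar u(s)|>R\}}\,\dif s.
\]
By \eqref{e:oz}, the integral has expectation at most $C/R$, with $C$ independent of $R$. We fix $R$ so large that, outside an event of probability $p/8$,
\begin{equation}\label{e:E2}
z_1(0)\le a/16.
\end{equation}

\emph{Step 4: $z_2$ is usually bounded away from zero.}
This is where $\alpha<2$ is needed. Fix $T>3$ so large that, with probability at least $1-p/8$, the subordinator has a jump larger than $4e^6(2R+1)^2$ during $[-T,-3]$. On this event let $t_*$ be the first such time. Given $S$, the last $d-3$ coordinates $\bar o(t)$ of $o(t)$ are independent centred Gaussians with variance
\[
\frac1d\int_{(-\infty,t]}e^{-2(t-s)}\,\dif S_s.
\]
For $t\in[t_*,t_*+3]$ this variance is at least $4(2R+1)^2/d$. For such $t$, Chebyshev's inequality for the chi-square law gives $\PP(|\bar o(t)|<2R+1\,|\,S)\le C/d$.

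Call $t\in[t_*,t_*+3]$ \emph{good} if $|\bar o(t)|\ge2R+1$ and $\epsilon(t)\le a/32$. The expected measure of the other times in this interval is at most
\[
\frac Cd+\int_{-T}^0\PP\big(\epsilon(t)>a/32\big)\,\dif t\le Cd^{-1/2}.
\]
So if $C_0$ is large, their measure is at most $1/10$ outside a further event of probability $p/8$.

At a good time we have $|\bar u|\ge2R$ and $|u_1|,|u_2|\le1$, so $\phi(|\bar u|/R)\chi'(u_1)=1$. At all times this product is nonnegative. By \eqref{e:d1},
\[
z_1(t)\ge a\Big(1-e^{-2}-\frac1{10}\Big)-\frac a{32}\ge\frac a2,\qquad t\in[t_*+2,t_*+3].
\]
At good times in this last interval we thus have $u_1\ge a/4$, and so $\partial_2\psi_0(u)=a^3$. By \eqref{e:d23},
\begin{equation}\label{e:E3}
z_2(0)\ge\tfrac12a^3e^{-T}-\eta^2 .
\end{equation}

\emph{Conclusion.}
The bounds \eqref{e:E1}, \eqref{e:E2} and \eqref{e:E3} hold together with probability at least $1-p/2$. On this event, if $C_0$ is large, $u_2(0)\ge c_0:=a^3e^{-T}/4$. By \eqref{e:G} and \eqref{e:E2} we also have
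\[
\big|u_3(0)+c_1M^{-2}\Sigma(\omega)\,u_2(0)\big|\le|w(0)|+2\epsilon(0)\le C(M^{-2}+d^{-1/2}).
\]
The last constant does not depend on $C_0$. Multiplying by $\sqrt d$, and enlarging $C_0$ if necessary, proves (ii). \qed

\begin{thebibliography}{99}

\bibitem{Ba} N. S. Bakhvalov, On the approximate calculation of multiple integrals, \emph{J. Complexity} 31 (2015). Translation of the 1959 Russian original.

\bibitem{CLW} Y. Cao, J. Lu and L. Wang, Complexity of randomized algorithms for underdamped Langevin dynamics, \emph{Commun. Math. Sci.} 19 (2021).

\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang, Sharp dimensional analysis of midpoint methods for Langevin sampling, arXiv:2610.06308.

\bibitem{CDSX} P. Chen, C.-S. Deng, R. L. Schilling and L. Xu, Approximation of the invariant measure of stable SDEs by an Euler--Maruyama scheme, \emph{Stochastic Process. Appl.} 163 (2023).

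\bibitem{CJXX} P. Chen, X. Jin, Y. Xiao and L. Xu, Approximation of the invariant measure for stable SDE by the Euler--Maruyama scheme with decreasing step-sizes, arXiv:2310.05390.

\bibitem{CXZZ} P. Chen, L. Xu, X. Zhang and X. Zhang, $W_{\bf d}$-convergence rate of EM schemes for invariant measures of supercritical stable SDEs, arXiv:2411.09949.

\bibitem{CdDLLN} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query lower bounds for log-concave sampling, \emph{J. ACM} 71 (2024).

\bibitem{DLQ} A. Dassios, J. W. Lim and Y. Qu, Exact simulation of a truncated L\'evy subordinator, \emph{ACM Trans. Model. Comput. Simul.} 30 (2020).

\bibitem{HM11} M. Hairer and J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.

\bibitem{HM08} S. Heinrich and B. Milla, The randomized complexity of initial value problems, \emph{J. Complexity} 24 (2008).

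\bibitem{KT} A. Kohatsu-Higa and P. Tankov, Jump-adapted discretization schemes for L\'evy-driven SDEs, \emph{Stochastic Process. Appl.} 120 (2010).

\bibitem{KW} R. Kruse and Y. Wu, Error analysis of randomized Runge--Kutta methods for differential equations with time-irregular coefficients, \emph{Comput. Methods Appl. Math.} 17 (2017).

\bibitem{Ma} M. B. Majka, Coupling and exponential ergodicity for stochastic differential equations driven by L\'evy processes, \emph{Stochastic Process. Appl.} 127 (2017).

\bibitem{OAI} OpenAI, Subpolynomial query complexity for well-conditioned log-concave sampling, preprint, September 2026, \texttt{github.com/openai/math}.

\bibitem{PP} G. Pag\`es and F. Panloup, Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds, \emph{Ann. Appl. Probab.} 33 (2023).

\bibitem{PW} F. Pedrotti and P. A. Whalley, Wasserstein mixing time of the unadjusted Langevin algorithm, arXiv:2608.02430.

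\bibitem{RZGS} A. Raj, L. Zhu, M. G\"urb\"uzbalaban and U. \c{S}im\c{s}ekli, Algorithmic stability of heavy-tailed SGD with general loss functions, \emph{International Conference on Machine Learning}, 2023.

\bibitem{SL} R. Shen and Y. T. Lee, The randomized midpoint method for log-concave sampling, \emph{Advances in Neural Information Processing Systems} 32 (2019).

\bibitem{SN} R. Srinivasan and D. Nagaraj, Poisson midpoint method for log concave sampling: beyond the strong error lower bounds, arXiv:2506.07614.

\bibitem{Wa} J. Wang, $L^p$-Wasserstein distance for stochastic differential equations driven by L\'evy processes, \emph{Bernoulli} 22 (2016).

\bibitem{Zh} X. Zhang, Derivative formulas and gradient estimates for SDEs driven by $\alpha$-stable processes, \emph{Stochastic Process. Appl.} 123 (2013).

\end{thebibliography}

\end{document}
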